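# The Size of Approximately Optimal Routing Tables under Exponential and Gamma Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoy and Nikolova showed that, in acyclic networks with a bounded monotone utility, an $\epsilon$-optimal routing policy fits in tables of size linear in $1/\epsilon$. We ask how much smaller the tables can be for smooth delay models such as the exponential and gamma distributions.

Fix any delay distribution with a bounded unimodal density and a finite fourth moment, and any bounded non-increasing utility other than a constant plus an exponential. Using only copies of that distribution, at widely varying scales, we construct series-parallel networks whose optimal policies have exponentially many switching times. With $O(\log^2(1/\epsilon))$ edges, the construction forces every $\epsilon$-optimal table to have at least $\epsilon^{-1/2+o(1)}$ entries. For a deadline and unshifted gamma delays of fixed shape at least one, we match the exponent: $\epsilon^{-1/2}\log(1/\epsilon)$ entries suffice in every acyclic network, up to a factor polynomial in the number of edges.

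## Introduction

An adaptive routing policy is usually stored as one table per vertex, listing intervals of arrival times and the edge to take in each. Hoy and Nikolova (2015) showed that $O(L/\epsilon)$ entries per vertex give additive error $\epsilon$ in an acyclic network of depth $L$, for any non-increasing utility with values in $[0,1]$. They also gave a network whose exactly optimal tables have exponential size.

That network uses two-point delays whose sums act as a binary counter. Their experiments use gamma delays, which blur such arithmetic structure. One might therefore hope that gamma delays, or at least exponential ones, allow tables of size polynomial in the input length and $\log(1/\epsilon)$.

Our main result rules this out. It applies to scaled copies of any one bounded unimodal density with a finite fourth moment, and to every bounded non-increasing utility except a constant plus an exponential. Optimal tables can need $2^{\Omega(|E|)}$ entries, and $\epsilon$-optimal tables can need $\epsilon^{-1/2+o(1)}$ entries on inputs of polylogarithmic length. The scales in the latter examples span a range polynomial in $1/\epsilon$.

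The idea is that one switch in a policy can be made to cause many switches at an earlier vertex. A switch leaves a convex corner in the value function. Near that corner variance is valuable, and its value depends on the arrival time. We offer a menu of $k+1$ paths that trade variance against mean delay, which turns the corner into $k$ corners. One menu serves many corners simultaneously, so the step can be repeated at little cost.

We also show that $1/2$ is the right exponent for gamma delays of shape at least one. For a deadline and unshifted delays, our upper bound is independent of the scales. For a general monotone utility that vanishes after some horizon, it depends on that horizon and on the scales of the edges entering the destination.

## Related Work

Adaptive on-time arrival was formulated by Fan, Kalaba, and Moore (2005). Flajolet, Blandin, and Jaillet (2018) treat general utilities on a uniform time grid, with error linear in the step for Lipschitz utilities. Haase and Kiefer (2015) prove PSPACE-completeness of the budget problem for acyclic Markov decision processes with discrete costs. For fixed paths with normal delays, Nikolova et al. (2006) relate on-time arrival to parametric shortest paths, which have $|V|^{\Theta(\log |V|)}$ breakpoints in the worst case. The closest result to ours is Example 3 of Hoy and Nikolova (2015), described above. We know of no earlier superpolynomial lower bound for routing tables with exponential delays, or with any one fixed unimodal shape.

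With exponential delays, routing is a continuous-time decision process with no random branching. Finite-horizon processes of this kind have optimal policies with finitely many switches (Miller 1968; Rabe and Schewe 2011). Fearnley et al. (2011) approximate them using as few as $O(\epsilon^{-1/4})$ time steps. Their bound grows with the largest rate, so it does not conflict with ours.

Our menus use the single-crossing idea from the theory of screening (Mussa and Rosen 1978). Multiplying breakpoints layer by layer is familiar from depth separations for neural networks (Telgarsky 2016). Our upper bounds combine semiconvexity of value functions (Cannarsa and Sinestrari 2004) with the classical square-root rate for approximating a convex function by tangents (Rote 1992).

## Problem statement and preliminaries

Let $G=(V,E)$ be a directed acyclic graph in which every vertex can reach the destination $d$. Its depth $L$ is the largest number of edges on a path. The delays $X_e\ge0$ are independent, and each is observed after its edge is traversed. The agent leaves $s$ at time $0$ and receives $u(t)$ on reaching $d$ at time $t$. The utility $u:[0,\infty)\to[0,1]$ is non-increasing, and we set $u(t)=u(0)$ for $t<0$. The optimal values satisfy

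$$U_d=u,\qquad Q_e(t)=\mathbb E\,U_{v'}(t+X_e)\ \text{ for } e=(v,v'),\qquad U_v=\max_{e=(v,v')}Q_e .$$

A *table* at $v$ partitions time into intervals, called *entries*, each labeled with an outgoing edge. The *loss* of a policy is $U_s(0)$ minus its expected utility. A policy is *$\epsilon$-optimal* if its loss is at most $\epsilon$.

We call $u$ *exceptional* if $u(t)=\alpha_0+\alpha_1e^{-\lambda t}$ for all $t>0$. This includes constants. For such a utility and positive delays, a fixed path is optimal. The *deadline utility* $\mathbf 1[t\le D]$, with $D>0$, is not exceptional.

### Notation

A *shape* is a nonnegative random variable $Z$ with a bounded unimodal density $f$ and $\mathbb EZ^4<\infty$, normalized so that $\mathbb EZ=1$. Exponential, uniform and lognormal variables qualify, as do gamma variables with shape parameter at least one. In a *$Z$-network*, each delay is distributed as $m_eZ$ for some *scale* $m_e>0$.

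Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and put $Y=Z_1+Z_2+Z_3$. By unimodality, the distributional derivative $df$ is a signed measure with $\int(1+y^2)|df|<\infty$. The density of $Y$ therefore has weak derivatives $df*f*f$ and $df*df*f$, both integrable against $1+y^2$. Moving derivatives onto this density gives the following fact.

**Smoothing.** If $\psi$ is measurable and $|\psi(x)|\le A(1+x^2)$, then $g(x)=\mathbb E\,\psi(x+Y)$ is $C^2$, and $|g|,|g'|,|g''|\le CA(1+x^2)$ with $C$ depending only on $Z$. If $\psi$ is bounded, so are $g,g',g''$.

For $\psi(x)=|x|$, the derivatives $g'$ and $g''$ are also bounded, because $g'(x)=1-2\Pr[Y<-x]$.

A function $U$ has a *kink* at $z$ with *slope* $p>0$, *strength* $c>0$ and *width* $w>0$ if

$$\big|\,U(z+x)-U(z)+px-c|x|\,\big|\le \frac{c\,x^2}{w}\qquad\text{for all }x\in\mathbb R. \tag{1}$$

Its *ratio* is $c/p$. A kink of width $w$ also has every smaller width.

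**Lemma 1.** *Two distinct kinks of $U$ of width $w$ are at least $w/4$ apart.*

*Proof.* Let the kinks be at $z$ and $z+x$, with strengths $c\le c'$. Consider $U(z)-2U(z+x)+U(z+2x)$. By (1) at $z$, it is at most $6cx^2/w$. By (1) at $z+x$, it is at least $2c'|x|-2c'x^2/w$. Hence $2|x|\le 8x^2/w$. □

## Examples

We begin with a network that has one weak kink. This is the only step of the lower bound that depends on the particular utility.

**Example 1.** *For every shape $Z$, non-exceptional $u$ and $\eta>0$, some $Z$-network of two parallel five-edge paths has a value function with a kink of ratio at most $\eta$ at a positive time.*

For $\beta>0$, let $g_\beta(t)=\mathbb E\,u(t+\beta Y)$. We claim that for some $\beta$ there is a compact interval $I\subset(0,\infty)$ on which $g_\beta'<0$ and $g_\beta''/g_\beta'$ is not constant.

Suppose not. On each component of $\{t>0:g_\beta'(t)<0\}$, the derivative is then an exponential function, so it cannot vanish at a finite endpoint. The set is therefore empty or all of $(0,\infty)$. By boundedness, $g_\beta(t)=\alpha_0+\alpha_1e^{-\lambda t}$ for $t>0$, with $\alpha_0,\alpha_1\in[0,1]$ and $\lambda>0$. Let $\beta\to0$ along a sequence on which these parameters converge, allowing $\lambda\to0$ or $\infty$. Since $g_\beta(t)\to u(t+)$ and $u$ is monotone, $u$ is exceptional. This contradiction proves the claim.

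Fix such $\beta$ and $I$, write $g=g_\beta$, and define the $C^2$ function

$$P(t,m_1,m_2)=\mathbb E\,g(t+m_1Z_4+m_2Z_5).$$

It is the value of a path with scales $m_1,m_2,\beta,\beta,\beta$. Write $P_1,P_2$ for its derivatives in $m_1,m_2$, and take $(m_1,m_2)=(2\xi,\xi)$. As $\xi\to0$, the functions $P_t,P_1,P_2$ converge to $g'$ uniformly on $I$. A first-order expansion also gives

$$\frac{P_1/P_2-1}{\xi}\longrightarrow \operatorname{Var}(Z)\,\frac{g''}{g'} .$$

So for small $\xi$, these three derivatives are negative on $I$ and $P_1/P_2$ is not constant in $t$. Fix such a $\xi$, and choose $z\in I$ with $P_{t1}P_2-P_{t2}P_1\ne0$.

The level curve of $P(z,\cdot,\cdot)$ through $(2\xi,\xi)$ has tangent $(P_2,-P_1)$, so $P_t$ has nonzero derivative along it. Take $(2\xi,\xi)$ and a nearby point of this curve. The two corresponding paths have equal values at $z$ and distinct slopes $-p\pm c$, with $c/p$ as small as we wish. For small $w$, their maximum satisfies (1): near $z$ by Taylor's theorem, and elsewhere by boundedness. □

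## Construction

We now design a stage that splits a kink into $k$ kinks. All constants in this section depend only on $Z$. In particular, they do not depend on $k$.

### A menu of paths

For $\sigma\in[0,1]$, let

$$X_\sigma=Y+\sigma Z_4+(1-\sigma)Z_5,\qquad H(x,\sigma)=\mathbb E\,|x+X_\sigma| .$$

The function $H$ is $C^2$, and $H_x=1-2\Pr[X_\sigma<-x]$. Every $X_\sigma$ has mean $4$, but its variance depends on $\sigma$. Hence there is a point $(x^*,\sigma^*)$, with $0<\sigma^*<1$, at which

$$\tau:=H_{x\sigma}(x^*,\sigma^*)\neq0 .$$

Choose a quadratic $\varphi$ so that $R(x,\sigma)=H(x,\sigma)-\varphi(\sigma)$ has $R_\sigma=0$ and $R_{\sigma\sigma}=-1$ at this point. The constant term is free, so we take $\varphi>0$ on $[0,1]$. For $\nu>0$, put $r=8\nu/|\tau|$ and

$$\mathcal B=[x^*-r,\,x^*+r]\times[\sigma^*-\nu,\,\sigma^*+\nu].$$

Fix $\nu$ small enough that $\mathcal B\subset\mathbb R\times(0,1)$ and that $-R_{\sigma\sigma}$ and $R_{x\sigma}/\tau$ lie in $[2/3,3/2]$ on $\mathcal B$.

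Let $\eta>0$ be a small constant, fixed below. Given an integer $k$ and numbers $\rho,w>0$, put

$$h=\eta w,\qquad \Delta=2\nu/k,\qquad \sigma_i=\sigma^*-\nu+i\Delta\quad(0\le i\le k).$$

A *$(k,\rho,w)$-stage* adds a new source and joins it to the old source by $k+1$ internally disjoint paths. Path $i$ has six edges, with scales

$$h,\quad h,\quad h,\quad h\sigma_i,\quad h(1-\sigma_i),\quad h\rho\,\varphi(\sigma_i).$$

The first three edges smooth the value function. The next two set the variance, and the last charges for it in mean delay.

### Splitting a kink

**Lemma 2.** *There are constants $\eta,a\in(0,1/8]$ with the following property. Let $k\ge1/a$ and $0<\rho\le\eta$, and let $U$ and $U^+$ be the values at the old and new sources of a $(k,\rho,w)$-stage. Suppose $U$ has a kink at $z$ with slope $p$, width $w$ and ratio in $[\rho,(1+\eta)\rho]$. Then $U^+$ has $k$ distinct kinks within $w/10$ of $z$. Each such kink $z'$, with strength $c'$, satisfies the following.*

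1. *It has width $w'=aw/k$, slope at least $p/2$, and ratio in $[a\rho/k,\ \rho/(ak)]$.*
2. *For each edge $e$ leaving the new source, $U^+(t)-Q_e(t)\ge c'|t-z'|/2$ throughout at least one of $[z'-w',z']$ and $[z',z'+w']$.*

*Proof.* **Rescaling.** Let $c$ be the strength at $z$. By (1),

$$U(z+hx)=U(z)-phx+ch\big(|x|+\psi(x)\big),\qquad |\psi(x)|\le\eta x^2 .$$

The value of the path with parameter $\sigma$, entered at time $z+hx$, is therefore

$$U(z)-ph(x+4)+ch\,\tilde R(x,\sigma), \tag{2}$$

where, with $T=x+X_\sigma+\rho\varphi(\sigma)Z_6$,

$$\tilde R(x,\sigma)=\mathbb E|T|+\mathbb E\,\psi(T)-\frac{p\rho}{c}\,\varphi(\sigma).$$

As $\eta\to0$, we have $\tilde R\to R$ in $C^2(\mathcal B)$, uniformly over all admissible $U,p,c,\rho,w$. We check this term by term.

- For the first term, average over $Y$ first. The resulting function has bounded continuous first and second derivatives. By dominated convergence, $\mathbb E|T|$ and its derivatives up to order two are continuous in $(x,\sigma,\rho)$. They converge uniformly on $\mathcal B$ to those of $H$ as $\rho\le\eta\to0$.
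- For the second term, the smoothing fact and $\mathbb EZ^4<\infty$ bound the $C^2(\mathcal B)$ norm by $O(\eta)$.
- In the third term, $|p\rho/c-1|\le\eta$.

We may thus fix $\eta\le1/8$ so that $\eta(|x^*|+r)\le1/10$, $|\tilde R_\sigma(x^*,\sigma^*)|\le\nu$, and on $\mathcal B$

$$-\tilde R_{\sigma\sigma}\in[\tfrac12,2],\qquad \tilde R_{x\sigma}/\tau\in[\tfrac12,2],\qquad |\tilde R_x|\le2,\qquad \tilde R_{xx}=O(1). \tag{3}$$

The definition also gives $\tilde R(x,\sigma)=O(1+x^2)$ for all real $x$.

**Crossings.** Write $R_i(x)=\tilde R(x,\sigma_i)$ and $W=\max_iR_i$. For $0\le i<k$, let $A_i=(R_{i+1}-R_i)/\Delta$, which is an average of $\tilde R_\sigma$. On $J=[x^*-r,x^*+r]$, the bounds above give

$$A_i'/\tau\in[\tfrac12,2],\qquad A_{i+1}\le A_i-\Delta/2,\qquad |A_i(x^*)|\le3\nu. \tag{4}$$

So $A_i$ has a unique zero $x_i\in J$, and $|x_i-x^*|\le6\nu/|\tau|=3r/4$. The middle inequality makes these $k$ zeros distinct. Each point $z'=z+hx_i$ is within $w/10$ of $z$.

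**Each crossing is a kink.** Let $x=x_i+y\in J$. By Taylor's theorem,

$$\max(R_i,R_{i+1})(x)=R_i(x_i)+\mu y+\gamma|y|+O(y^2),$$

where $|\mu|\le2$ and

$$\gamma=\Delta|A_i'(x_i)|/2\in\big[\Delta|\tau|/4,\ \Delta|\tau|\big].$$

The other paths contribute only a quadratic error. Indeed, for $j\ge i+2$, (4) gives

$$R_j-R_{i+1}=\Delta\sum_{l=i+1}^{j-1}A_l\le\Delta\sum_{q\ge1}\big(|A_i|-q\Delta/2\big)_+\le A_i^2\le4\tau^2y^2 .$$

The same bound holds for $R_j-R_i$ when $j<i$. Consequently,

$$\big|W(x_i+y)-W(x_i)-\mu y-\gamma|y|\big|\le Cy^2 \tag{5}$$

whenever $x_i+y\in J$. Outside $J$ we have $|y|\ge r/4$ and $W(x)=O(1+x^2)$. So (5) holds for all $y$ after increasing $C$.

By (2) and (5), $U^+$ has a kink at $z'$ with strength $c'=c\gamma$, slope $p'=p-c\mu$ and width $\gamma h/C$. Since $c/p\le2\eta\le1/4$, we have $p/2\le p'\le3p/2$. As $\gamma=\Theta(1/k)$, part 1 follows for a small enough constant $a$. We also take $a\le\eta r/4$, so that $|t-z'|\le w'$ implies $(t-z)/h\in J$.

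**No path is good on both sides.** For $j\le i$, consider the side of $x_i$ in $J$ on which $A_i>0$. There (4) gives

$$W-R_j\ge R_{i+1}-R_j\ge\Delta A_i\ge\Delta|\tau||y|/2\ge\gamma|y|/2 .$$

For $j\ge i+1$, on the other side, $W-R_j\ge R_i-R_j\ge\Delta|A_i|\ge\gamma|y|/2$. Multiplying by $ch$ proves part 2. □

## Error Bounds

We now repeat the stage and bound the loss of any small table.

**Theorem 3.** *Let $Z$ be a shape and $u$ a non-exceptional utility. There is $b\in(0,1)$ such that, for all integers $n\ge1$ and $k\ge1/b$, some series-parallel $Z$-network has the following properties.*

- *It has $6(k+1)n+11$ edges, every route has $6n+6$ edges, and all scales are rationals of $O(n\log k)$ bits.*
- *Every policy with at most $(bk)^n$ entries at the unique successor of $s$ has loss greater than $(b/k^2)^n$.*

*Proof.* Start from Example 1, with $\eta$ from Lemma 2. Let its kink be at $z_0>0$, with slope $p_0$, ratio $\rho_0\le\eta$ and width $w_0$. A unimodal density is bounded below on some interval of positive numbers. After shrinking $w_0$, we can therefore choose $m$ and $f_0>0$ so that $mZ$ has density at least $f_0$ on $[z_0-w_0,z_0+w_0]$.

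After $j$ stages we maintain a set $S_j$ of kinks of the current value function, beginning with $S_0=\{z_0\}$. Its members have width $w_j=w_0(a/k)^j$, slope at least $p_02^{-j}$, and ratio in $[\rho_j,(1+\eta)\rho_j]$ for a common $\rho_j\le\eta$.

Add a $(k,\rho_j,w_j)$-stage. Lemma 2 applies to every member of $S_j$ at once. These members are at least $w_j/4$ apart by Lemma 1, so the $k|S_j|$ new kinks are distinct.

The new ratios lie in $[a\rho_j/k,\ \rho_j/(ak)]$. This range is covered by

$$B=\lceil \ln(a^{-2})/\ln(1+\eta)\rceil$$

bands $[\rho,(1+\eta)\rho]$ whose left endpoints lie in the range. Let $S_{j+1}$ consist of the kinks in the most populated band, and let $\rho_{j+1}$ be its left endpoint. Since $ak\ge1$, we have $\rho_{j+1}\le\rho_j\le\eta$. After $n$ stages,

$$|S_n|\ge(k/B)^n,$$

and every member of $S_n$ has strength at least $c_n=p_0\rho_0(a/(2k))^n$.

Finally, join $s$ to the current source $v$ by one edge of scale $m$. Around each member of $S_n$, take the open window of radius $w_n/8$. These windows are disjoint by Lemma 1. They lie within $w_0$ of $z_0$, because $\sum_jw_j/10\le w_0/5$.

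Suppose the table at $v$ has at most $|S_n|/2$ entries. On at least half of the windows it then prescribes a single edge. By part 2 of Lemma 2, each such window contributes at least

$$f_0\int_0^{w_n/8}\frac{c_ny}{2}\,dy=\frac{f_0c_nw_n^2}{256}$$

to the loss, even if all later decisions are optimal. The total loss is at least

$$\frac{f_0p_0\rho_0w_0^2}{512}\left(\frac{a^3}{2Bk^2}\right)^n .$$

Choose $b\le\min\{a,1/(2B)\}$ so small that this is at least $2(b/k^2)^n$ for all $n\ge1$. Then also $(bk)^n\le|S_n|/2$.

It remains to round the scales, which lie between $k^{-O(n)}$ and a constant. Since $\int|y||df|<\infty$, a small relative change $\theta$ in a scale changes that delay by $O(\theta)$ in total variation. Coupling edge by edge shows that the utility of every policy changes by $O(n\theta)$. Rounding to $O(n\log k)$ bits makes this change less than $(b/k^2)^n/4$, which preserves the claimed loss. □

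**Corollary 4.** *For every shape $Z$ and non-exceptional $u$:*

1. *There are arbitrarily large $Z$-networks, of input length $O(|E|^2)$, in which every optimal policy has $2^{\Omega(|E|)}$ entries at one vertex.*
2. *For every small $\epsilon$, there is a $Z$-network with $O(\log^2(1/\epsilon))$ edges and polylogarithmic input length in which every $\epsilon$-optimal policy has at least $\epsilon^{-1/2+O(1/\log\log(1/\epsilon))}$ entries at one vertex.*

*Proof.* For part 1, take $k=\lceil2/b\rceil$. For part 2, take $k=\lceil\ln(1/\epsilon)\rceil$ and $n=\lfloor\ln(1/\epsilon)/\ln(k^2/b)\rfloor$. Then $(b/k^2)^n\ge\epsilon$ and

$$n\ln(bk)\ge\big(\tfrac12-O(1/\ln k)\big)\ln(1/\epsilon).\qquad\square$$

## Discretization

We turn to upper bounds. Hoy and Nikolova place breakpoints at equal steps in value. We place them at equal steps in an adjusted slope.

### Discretization by slope

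Call $g:\mathbb R\to\mathbb R$ *$\Lambda$-semiconvex*, for $\Lambda>0$, if $g(y)+\Lambda y^2/2$ is convex. This property is preserved by translation, reflection, averaging and bounded suprema.

**Lemma 5.** *Let finitely many functions $Q_e:\mathbb R\to[0,1]$ be $\Lambda$-semiconvex, with maximum $U$. Any interval of length $\ell$ can be partitioned into at most $1+(\ell\sqrt\Lambda+\sqrt2)/\sqrt\delta$ intervals, on each of which one $Q_e$ stays within $\delta$ of $U$.*

*Proof.* Let $\Phi=U+\Lambda y^2/2$, and let primes denote right derivatives. Convexity gives

$$1\ge U(y+x)-U(y)\ge U'(y)x-\Lambda x^2/2$$

for all $x$, so $|U'|\le\sqrt{2\Lambda}$. The increasing function $\Phi'(y)+\Lambda y$ therefore varies by at most $2\Lambda\ell+2\sqrt{2\Lambda}$ on the given interval. Cut its range into steps of $2\sqrt{\Lambda\delta}$ and take preimages. This gives at most the stated number of cells.

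Suppose a cell has length $l>0$ and $\Phi'$ varies by $o$ on it. Then $o+\Lambda l\le2\sqrt{\Lambda\delta}$, so $ol\le\delta$. Choose an interior point and a function $Q_e$ attaining the maximum there. A supporting line of $Q_e+\Lambda y^2/2$ at this point also supports $\Phi$, and stays within $ol$ of $\Phi$ on the cell. Hence $U-Q_e\le\delta$ on the cell. One-point cells are immediate. □

**Theorem 6.** *In either of the following settings, an acyclic network has an $\epsilon$-optimal policy with the stated number of entries per vertex, for $0<\epsilon<1$.*

1. *The utility vanishes after time $\overline T$, and every edge entering $d$ has a $\Lambda$-semiconvex distribution function. The other delays are arbitrary. The number of entries is at most*
$$1+(\overline T\sqrt\Lambda+\sqrt2)\sqrt{L/\epsilon}.$$
2. *The utility is a deadline, and all delays are unshifted gamma variables with shape parameters in $[1,\kappa]$ and arbitrary scales. The number of entries is*
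$$O\big(|E|\,L\sqrt{\kappa/\epsilon}\,\log(2\kappa L/\epsilon)\big).$$

A gamma density $f$ with shape parameter at least one and scale parameter $m$ satisfies $f\le1/m$ and $f'\ge-f/m$, and it has no downward jump. So part 1 applies to such edges, shifted or not, with $\Lambda=1/m^2$.

*Proof.* Put $\delta=\epsilon/L$. By induction on depth, it suffices that the chosen edge always satisfies $Q_e(t)\ge U_v(t)-\delta$.

*Part 1.* For an edge $e$ entering $d$, with distribution function $F_e$, the function $Q_e(t)$ is the integral of $F_e(x-t)$ against the measure $-du(x)$. This measure has mass at most one, so $Q_e$ is $\Lambda$-semiconvex. The Bellman equation passes the property to every other edge. Apply Lemma 5 on $[0,\overline T]$. At later times all edges have value zero.

*Part 2.* Only times $t<D$ matter. Write $D-t=e^y$, and let $m_e$ denote the gamma scale parameters. We first show that each $Q_e$ is $\kappa L$-semiconvex as a function of $y$.

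Divide all delays by $e^y$, and fix a rule that starts with $e$ and chooses edges from the normalized delays seen so far. A trajectory consists of a route and its normalized delays $x_i$. It succeeds when $\sum x_i\le1$, a condition independent of $y$. Its density has the form

$$q_y=C\exp(Ky-e^yS),\qquad S=\sum_i x_i/m_i,$$

where $C$ and $K$ depend only on the trajectory. Therefore

$$\partial_y^2q_y=\big((K-e^yS)^2-e^yS\big)q_y\ge-e^yS\,q_y .$$

The integral of $e^ySq_y$ over all trajectories is the expected sum of $X_i/m_i$ along the route, which is at most $\kappa L$. Integrating the inequality twice in $y$, and over successful trajectories, shows that the rule's success probability is $\kappa L$-semiconvex. The set of rules does not depend on $y$, so their supremum $Q_e$ has the same property.

Let $\theta=\delta/(\kappa L)$. Call $y$ *critical* if $\theta m_e\le e^y\le m_e/\theta$ for some edge $e$. The critical set consists of at most $|E|$ intervals, of total length at most $2|E|\ln(1/\theta)$. Lemma 5 covers it with the stated number of entries.

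At most $|E|+1$ intervals remain. Throughout each, every edge is either *fast*, with $m_e<\theta e^y$, or *slow*, with $m_e>e^y/\theta$.

- If a path of fast edges joins $v$ to $d$, it succeeds with probability at least $1-\kappa L\theta=1-\delta$ by Markov's inequality. We use its first edge.
- Otherwise every route contains a slow edge. The first one taken fits within the budget with probability at most $\theta\le\delta$, so any choice will do.

Each remaining interval thus needs one entry. □

For gamma delays, Corollary 4 matches the exponent $1/2$ in both parts. In part 1 this holds for every non-exceptional utility that vanishes after $\overline T$, because the edges entering $d$ come from Example 1 and have constant scale.

### Policy generation

These tables can be found from step functions $\hat Q_e$ within $\delta$ of the $Q_e$, such as adaptive discretization provides. Scan from left to right, extending the current entry while some single edge stays within $3\delta$ of $\max_e\hat Q_e$ throughout it. Every interval in the proof above passes this test, so the greedy scan uses no more entries. The resulting policy is $5\epsilon$-optimal.

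### Exact policies

**Theorem 7.** *For a deadline and exponential delays in an acyclic network, some optimal policy has at most $|E|^{4L}$ entries per vertex. For large $L$ and $M\ge L^2$, the worst case over networks with at most $M$ edges and depth at most $L$ is $M^{\Theta(L)}$ entries.*

*Proof.* Let $\lambda_e$ be the rates and let $E(v)$ be the set of edges reachable from $v$. We claim that on $t<D$, the function $U_v$ is piecewise annihilated by the operator

$$\partial_t\prod_{e\in E(v)}(\partial_t-\lambda_e).$$

At $d$ this holds with one piece. For $e=(v,v')$, we have $(\partial_t-\lambda_e)Q_e=-\lambda_eU_{v'}$ and $e\notin E(v')$. So the operator for $v$ annihilates $Q_e$ on each piece of $U_{v'}$.

If every successor of $v$ has at most $N$ pieces, their common refinement has at most $|E|N$. By Rolle's theorem, a nonzero solution of the differential equation has at most $|E|$ zeros. Comparing all pairs of outgoing edges thus cuts each cell into at most $|E|^3$ pieces, each with a single optimal edge. Induction proves the claim and the upper bound.

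For the lower bound, use Theorem 3 with $n=\lfloor L/6\rfloor-1$ and $k=\lfloor M/L\rfloor-2\ge\sqrt M-3$. □

## Extensions

**Minimum travel times.** All routes in Theorem 3 have the same number of edges. Adding a constant to every delay and postponing the deadline accordingly leaves the problem unchanged. For deadlines, the lower bounds therefore also hold for shifted gamma delays with a common positive lower support.

**Higher-order interpolation.** Suppose a method represents each $Q_e$ by $q$ polynomial pieces of degree at most $j$ and acts greedily, with a fixed tie-breaking order. At a vertex of out-degree $k+1$, its policy has $O(k^3q(j+1))$ entries. By Corollary 4, $\epsilon$-optimality can require $q(j+1)\ge\epsilon^{-1/2+o(1)}$. Splines do not improve the exponent.

**Limits of the construction.** The lower bounds concern tables and the piecewise representations just described, and do not apply to arbitrary programs. They also use widely separated scales. We leave open whether exponential delays with rates in a fixed range can force exponentially many switches. We have not determined the best dependence on $L$ and $|E|$ in Theorem 6.

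## Conclusion

Large routing tables arise even when every delay is a scaled copy of one smooth distribution, because each switch in the policy can generate many more at an earlier vertex. For deadlines and unshifted gamma delays of fixed shape at least one in acyclic networks, the dependence of table size on $1/\epsilon$ can be reduced from linear to a square root, up to a logarithm. No smaller exponent is possible with a factor polynomial in the input length.
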